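# Tight Throughput Laws for Every Stale Synchronous Parallel Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded staleness lets the workers of a distributed ML system drift apart so that they wait less for stragglers. We determine how much waiting remains, for an arbitrary matrix of staleness bounds between workers. The answer is an entropy $h_*$ computed from one spectral radius. With exponential clock times of mean $\mu$, every scheme waits $\Theta(\mu h_*)$ per clock. With any light-tailed law of variance $\sigma^2$, it waits $\Theta(\sigma^2h_*/\mu)$ once $h_*$ is small. The constants are absolute, and we obtain the exact limit when workers have many neighbors. The same spectral radius gives the critical exponent for power-law stragglers. For the standard Stale Synchronous Parallel (SSP) model, we reduce arbitrary stationary stragglers to a single finite-buffer queue. Finally, we show that when the staleness barrier is active, SSPtable's reads are only $O(\sqrt s)$ clocks stale on average. This proves a speedup over bulk synchronous execution that is polynomial in the number of workers.

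## 1 Introduction

The running time of a distributed ML algorithm is the product of two quantities: (1) the number of iterations it needs, and (2) the time each iteration takes. Ho et al. [1] introduced the SSP parameter server to trade one against the other. Their theorem bounds the first quantity. The second, which is the reason to allow staleness, they measured experimentally.

Later work has gone in two directions. Optimization theory has sharpened the first quantity [2, 3], and has designed time-optimal methods that do not use a staleness barrier [4]. Queueing theory has identified synchronization networks whose throughput stays away from zero as they grow [5, 6, 7, 8]. Neither direction tells us how much staleness a given system needs in order to waste only a small fraction of its time.

A satisfactory answer should (1) cover any pattern of synchronization, including central servers, racks and gossip graphs, (2) measure the *waiting* time up to a constant factor, even when it is small, and (3) explain why a positive staleness can win in wall-clock time.

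We obtain such an answer from the spectral radius $\rho(h)$ of the matrix $[e^{-h\,d(p,q)}]$, where $d(p,q)$ is the number of clocks after which worker $q$ must have heard from worker $p$. Our main result, Theorem 1, says that under light tails the waiting time is proportional to the solution $h_*$ of $\rho(h_*)=3/2$. For example, take exponential clock times and staleness $s$ on the edges of any strongly connected digraph with adjacency spectral radius $r$. Then

$$\frac{\text{waiting time}}{\text{computing time}}=\Theta\!\left(\frac{\log 2r}{s+1}\right),$$

with absolute constants. Theorem 2 treats heavy tails for every scheme. Theorem 3 treats stragglers with arbitrary dependence over time for standard SSP. Theorem 4 turns the throughput analysis into a convergence guarantee for SSPtable, the system of [1].

## 2 A Model of Stale Synchronous Computation with Stragglers

There are $P\ge2$ workers. Each executes clocks $1,2,\dots$ in order, and we call clock $c$ of worker $p$ the *task* $(p,c)$. A *scheme* assigns a bound $s_{pq}\in\{0,1,\dots,\infty\}$ to each ordered pair $p\neq q$. Execution follows three rules:

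- Task $(p,c)$ takes time $X_{p,c}\ge0$. Except in Theorem 3, these times are i.i.d. copies of a variable $X$ with mean $0<\mu<\infty$.
- Worker $q$ may start clock $c$ only after each $p$ has finished clock $c-s_{pq}-1$.
- Every task starts as soon as it is allowed to.

Give the edge $p\to q$ length $s_{pq}+1$, and let $d(p,q)$ be the shortest-path distance, with $d(p,p)=0$. We assume that all distances are finite. *Uniform SSP* is the case $s_{pq}\equiv s$, and Bulk Synchronous Parallel (BSP) execution is the case $s=0$.

Let $T(C)$ be the time at which all workers have finished $C$ clocks. The *time per clock* is

$$\lambda=\lim_{C\to\infty}\mathbb E\,T(C)/C,$$

which exists by subadditivity. A worker computes for time $\mu$ per clock and waits for time $\lambda-\mu$.

### 2.1 An example: worst-case staleness cannot explain the sweet spot

For convex $L$-Lipschitz losses and diameter $F$, Theorem 1 of [1] bounds the average regret of SGD after $C$ clocks by $O(FL\sqrt{(s+1)/C})$. The resulting bound on wall-clock time is proportional to $(s+1)\lambda(s)$.

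However, nobody starts clock $c+s+1$ before the longest task of clock $c$ has ended. Hence

$$(s+1)\lambda(s)\ \ge\ \mathbb E\max_pX_{p,1}=\lambda(0). \tag{1}$$

So that bound is best at $s=0$, whatever the law of the stragglers. Section 5 shows what it leaves out.

## 3 The Entropy of a Scheme

Let $\rho(h)$ be the spectral radius of the positive matrix $[e^{-hd(p,q)}]_{p,q}$. It decreases continuously and strictly from $P$ to $1$ as $h$ goes from $0$ to $\infty$. The **entropy** of the scheme is the number $h_*$ with

$$\rho(h_*)=3/2.$$

It measures how quickly the routes by which a delay can spread multiply. For uniform SSP, $h_*=\log(2P-2)/(s+1)$.

**Graph Corollary:** Suppose $s_{pq}=s$ on the edges of a digraph whose adjacency matrix $A$ has spectral radius $r$, and $s_{pq}=\infty$ elsewhere. Then $\log 2r\le(s+1)h_*\le\log 3r$.

**Proof:** Put $z=e^{-h_*(s+1)}$. Entrywise, $I+zA\le[e^{-h_*d}]\le\sum_{j\ge0}(zA)^j$. The first inequality gives $zr\le1/2$. The second then gives $3/2\le1/(1-zr)$, so $zr\ge1/3$. $\square$

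An irregular scheme can be made to look the same from every worker by shifting each worker's clock numbers.

**Lemma 1:** For every $h>0$ there are shifts $\varphi_p$ such that $d_h(p,q):=d(p,q)+\varphi_p-\varphi_q$ satisfies

$$d_h(p,q)\ge0,\qquad \sum_qe^{-hd_h(p,q)}=\rho(h)\quad\text{for every }p.$$

Moreover, let $a=\max_{p\ne q}e^{-h_*d_{h_*}(p,q)}$. Then $\rho(th_*)-1\le a^{t-1}/2\le2^{-t}$ for all $t\ge1$.

**Proof:** Take $\varphi_p=h^{-1}\log v_p$, where $v$ is the right Perron vector. This gives the row sums. Since $d_h$ obeys the triangle inequality,

$$\rho(h)=\sum_ue^{-hd_h(p,u)}\ge e^{-hd_h(p,q)}\sum_ue^{-hd_h(q,u)}=e^{-hd_h(p,q)}\rho(h),$$

so $d_h\ge0$. Finally, $\rho(th_*)-1$ is the spectral radius of the off-diagonal part of $[e^{-th_*d_{h_*}}]$. The row sums of this part equal $1/2$ at $t=1$, and so are at most $a^{t-1}/2$ in general. $\square$

## 4 Theoretical Analysis of Throughput

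Say that $(p,c)$ *precedes* $(q,c')$ if $c'-c\ge\max\{1,d(p,q)\}$. A *chain* is a sequence of tasks, each preceding the next, and its *weight* is the sum of their times. Unrolling the execution rules shows that **$T(C)$ is the largest weight of a chain within clocks $1,\dots,C$.**

Below, $K$ denotes finite quantities that may depend on the scheme and other fixed parameters, but not on $C$ or $m$. A *walk* is a sequence of workers $p_0,\dots,p_m$ in which consecutive terms differ, and its length is $D=\sum_id(p_{i-1},p_i)$. Lemma 1 gives

$$\sum_{\text{walks with }m\text{ steps}}e^{-hD}\le K(\rho(h)-1)^m. \tag{2}$$

**Lemma 2:** For every $h>0$, the number of chains of $m+1$ tasks within $C$ clocks is at most $KCe^{hC}\beta(h)^m$, where

$$\beta(h)=\frac{\rho(h)-1+e^{-h}}{1-e^{-h}}.$$

**Proof:** Give a step that advances $t$ clocks the factor $e^{-ht}$. The product along each chain is at least $e^{-hC}$. Summing over the admissible $t$ gives a matrix indexed by workers, with Perron root $\beta(h)$. There are $PC$ choices of first task. $\square$

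**Lemma 3:** Fix $h>0$. Suppose that each worker $p$ has a nonempty set of workers $N_p$ and integers $g_p\ge\max_{q\in N_p}d_h(p,q)$ and $w_p\ge1$ such that

$$\mathbb E\max_{q\in N_p}\sum_{c=1}^{w_p}X_{q,c}\ \ge\ y\,(g_p+w_p).$$

Then $\lambda\ge y$.

**Proof:** Give task $(p,c)$ the shifted clock $c-\lfloor\varphi_p\rfloor$, and build a chain in stages. If the chain ends on worker $p$ at shifted clock $t$, skip $g_p$ shifted clocks. Inspect the next $w_p$ tasks of every worker in $N_p$, and append the heaviest of these runs.

If that run is on worker $q$, the true clock advances from the old last task to the new first task by $g_p+1+\lfloor\varphi_q\rfloor-\lfloor\varphi_p\rfloor>d(p,q)$. So we still have a chain.

Each stage inspects only new tasks, and its length is known when it begins. Thus the total weight, minus $y$ times the total length, is a submartingale. Stopping before the first stage that could pass clock $C$ gives $\mathbb E\,T(C)\ge yC-K$. $\square$

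We can now state the main result. The proofs of all four theorems are in the appendix.

**Theorem 1 (Entropy law):** Suppose $X$ has variance $\sigma^2>0$, and $\Lambda(\theta)=\log\mathbb Ee^{\theta X}$ is finite for some $\theta>0$.

**(a)** There is $h_0>0$, depending only on the law of $X$, such that every scheme with $h_*\le h_0$ satisfies

$$\frac1{5000}\cdot\frac{\sigma^2h_*}{\mu}\ \le\ \lambda-\mu\ \le\ 2000\cdot\frac{\sigma^2h_*}{\mu}.$$

**(b)** There are $c_1,c_2>0$, depending only on the law, such that every scheme satisfies

$$c_1\min\{h_*,1\}\le\lambda-\mu\le c_2h_*.$$

If $\Pr(X>x)\ge b_1e^{-b_2x}$ for all $x\ge0$ and some $b_1,b_2>0$, then $\min\{h_*,1\}$ can be replaced by $h_*$.

**(c)** Consider a sequence of schemes with $h_*\to h\in(0,\infty)$ and $a\to0$, where $a$ is defined in Lemma 1. If $\Lambda(\theta)=h$ at an interior point $\theta$ of the domain of $\Lambda$, then $\lambda\to h/\theta$.

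Thus the size and shape of the scheme matter only through $h_*$. For uniform SSP we have $a=1/(2P-2)$, so part (c) applies. With exponential times and $(\log P)/(s+1)\to h$, the fraction of time spent computing tends to exactly

$$\mu/\lambda\ \longrightarrow\ (1-e^{-h})/h\qquad(P\to\infty).$$

Under heavy tails, a single long task can stall distant workers, and the whole function $\rho$ matters. For $0<\pi\le1$, let $H(\pi)$ be the smaller of $1$ and the solution $h$ of $h=\pi\rho(h)$. Put $H(0)=0$.

**Theorem 2 (Arbitrary tails):** Let $\pi_x=\Pr(X>x)$. For every scheme and every law,

$$\sup_{x\ge0:\ \pi_x>0}\frac{x\,H(\pi_x)}{88\log(e/\pi_x)}\ \le\ \lambda\ \le\ 6\int_0^\infty H(\pi_x)\,dx.$$

Define the dimension $\Delta\in[0,\infty]$ of a family of schemes as the infimum of the $\gamma\geq 0$ for which $\rho(h)=O(h^{-\gamma})$ as $h\to0$, uniformly over the family. Suppose $\pi_x=\Theta(x^{-\alpha})$ with $\alpha>1$. Then $\lambda$ is bounded over the family if $\alpha>\Delta+1$, and unbounded if $\alpha<\Delta+1$.

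Real stragglers also persist over time. For uniform SSP we can allow any such dependence. Feed one worker's times into a queue that starts empty, drains $y$ per clock, and has capacity $ys$:

$$Q_c=\min\{ys,\ (Q_{c-1}+X_c-y)_+\}.$$

The overflow at clock $c$ is $(Q_{c-1}+X_c-y-ys)_+$. Let $\ell_s(y)$ be the long-run expected overflow per clock, and define

$$\Psi(s)=\inf_{y\ge\mu}\{\,y-\mu+P\,\ell_s(y)\,\}.$$

**Theorem 3 (Arbitrary stationary stragglers):** Suppose the workers' time sequences are independent copies of any nonnegative stationary sequence with finite mean $\mu$. Then uniform SSP satisfies

$$\Psi(2s)/16\ \le\ \lambda(s)-\mu\ \le\ \Psi(s).$$

No mixing condition or higher moment is needed. The behavior of one worker determines the tradeoff between staleness and waiting at every cluster size, up to a factor $2$ in the first and $16$ in the second.

## 5 Consequences for Distributed ML

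**Choosing a Scheme.** Let $\bar d$ be the average of $d(p,q)$ over $p\ne q$. Apply the AM–GM inequality to $\sum_{q\ne p}e^{-h_*d_{h_*}(p,q)}=1/2$, take logarithms, and average over $p$. The shifts cancel, leaving

$$h_*\ge\log(2P-2)/\bar d,$$

with equality for uniform SSP. With exponential times, uniform SSP therefore waits least, up to an absolute constant, among all schemes with the same $\bar d$. By the Graph Corollary, bounded-degree graphs of logarithmic diameter achieve the same order of waiting without a central barrier.

**Choosing the Staleness.** For smooth stochastic problems, delay enters the known iteration bounds additively [3]. Suppose an algorithm needs $C_0+\kappa(s+1)$ clocks, where $C_0\ge\kappa\log P$. With exponential times, Theorem 1 shows that $\lambda(s)\,(C_0+\kappa(s+1))$ exceeds the ideal time $\mu C_0$ by

$$\Theta\!\left(\mu\Big[\frac{C_0\log P}{s+1}+\kappa(s+1)\Big]\right).$$

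The sweet spot is therefore $s+1=\Theta(\sqrt{C_0\log P/\kappa})$.

**The Quality of Cached Reads.** We return to the Lipschitz setting of Section 2.1. Put $k=s+1$, and let $G(c)=T(c-k)$ be the time at which the barrier opens for clock $c$, with $G(c)=0$ for $c\le k$.

SSPtable uses a cached row at clock $c$ only if it was fetched at or after time $G(c)$. A fetch returns everything committed so far. Hence even this lazy cache has a property that the SSP guarantee does not state:

**Snapshot Condition:** The view $\tilde x_{p,c}$ contains all updates committed by time $G(c)$, and no part of any update committed after task $(p,c)$ starts.

Let $f=\frac1P\sum_pf_p$, where each $f_p$ is convex and $L$-Lipschitz, and let $x^*$ be a minimizer with $\|x_0-x^*\|\le F$. When task $(p,c)$ ends, it commits the update $-(\eta/P)g_{p,c}$. Here $g_{p,c}$ is an unbiased stochastic subgradient of $f_p$ at $\tilde x_{p,c}$, of norm at most $L$, sampled independently of the clock times. For $c\ge1$, let $x_c$ be $x_0$ plus all updates from clocks before $c$. Let $\bar x$ be the average of $x_1,\dots,x_C$.

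**Theorem 4 (SGD under SSPtable):** Let $X>0$ have finite variance $\sigma^2$, and assume the Snapshot Condition. Suppose the barrier is *active*, meaning that

$$\Pr\Big(\max_p\sum_{c=1}^kX_{p,c}\ge8\mu k\Big)\ge\frac12. \tag{3}$$

Put $u=7+66\sigma\sqrt k/\mu$ and $\eta=F/(L\sqrt{(1+4u)C})$. Then for all sufficiently large $C$,

$$\mathbb Ef(\bar x)-f(x^*)\le FL\sqrt{(1+4u)/C}.$$

In particular, suppose $\pi_x=\Theta(x^{-\alpha})$ with $\alpha>2$, and $P$ is large. Then some $s=\Theta(P^{1/(\alpha-1)})$ reaches expected error $\varepsilon$ in expected time $O\big(P^{1/(2\alpha-2)}(FL/\varepsilon)^2\big)$, as $\varepsilon\to0$.

The factor $s+1$ in the worst-case bound has become $\sqrt{s+1}$, so (1) is no longer an obstacle. For comparison, BSP has $\lambda(0)=\Theta(P^{1/\alpha})$. In high dimension, any first-order method making $P$ queries per clock needs $\Omega((FL/\varepsilon)^2)$ clocks in the worst case [9]. SSPtable is therefore faster than every such method at $s=0$, by a factor

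$$\Omega\big(P^{(\alpha-2)/(2\alpha(\alpha-1))}\big).$$

## 6 Related Work and Discussion

Our model is a stochastic event graph, and its description by heaviest chains is standard. Baccelli and Konstantopoulos [10] bound cycle times by branching-process and large-deviation arguments, and our chain counting is in that tradition. Rajsbaum and Sidi [5] show a slowdown logarithmic in the degree for regular graphs without slack. Martin [6] treats lines with finite buffers, and Zeng et al. [7] characterize when light-tailed fork-join networks keep positive throughput. A $\log P$ window threshold also appears in coded broadcast [11]. To our knowledge, Theorem 1 is the first result to determine the throughput *loss* up to constants for arbitrary topologies and slacks.

For power-law tails, Zeng, Tan and Xia [8] give a sufficient condition and a necessary condition in terms of two different dimensions. Theorem 2 gives a single threshold in our model. Its integral over levels follows Martin's method for lattices [12]. We do not settle the case $\alpha=\Delta+1$, where logarithmic corrections already occur on lattices [13].

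Several tools are borrowed. The definition of $h_*$ resembles Shannon's capacity for symbols of unequal duration [14], and shifting clock numbers is retiming [15]. At $s=0$, the upper bound of Theorem 3 is the Lai–Robbins bound [16]. Its lower bound uses contention resolution [17].

Within ML, Cui et al. [18] study stragglers under bounded staleness experimentally. Dai et al. [2] bound convergence in terms of the observed staleness distribution. The new part of Theorem 4 is that this staleness is derived from the barrier dynamics. Begunov and Tyurin [19] show that synchronous SGD is within a logarithmic factor of optimal in several random-time regimes. Theorem 1 says how much staleness removes the logarithmic cost of the barrier.

Our results assume identically distributed workers whose times do not depend on network contention or cache hits. We do not claim that Theorem 4 is tight, or that it separates SSP from fully asynchronous execution. Its comparison with BSP concerns one query per worker per barrier, and does not cover methods that take many local steps between barriers.

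# Appendix

## A Proof of Theorem 1

### A.1 Lower bounds

**Parts (a) and (b).** Let $h=\min\{h_*,h_0\}$, where $h_0\le1$ is small in terms of the law of $X$. For each $p$, the numbers $e^{-hd_h(p,q)}$ with $q\neq p$ sum to at least $1/2$. Since $\sum_n1/(4n^2)<1/2$, for some $n=n_p$ the $n$-th largest is at least $1/(4n^2)$. So there are $n$ other workers with $d_h(p,q)\le\log(4n^2)/h$. Let $N_p$ consist of these workers and $p$ itself.

Set

$$j=1+\lfloor\log_4n\rfloor,\qquad g=\lceil5/h\rceil,\qquad\tau=\lceil(20\mu g/\sigma)^2\rceil,$$

and take $g_p=jg$ and $w_p=j\tau$. This $g_p$ is admissible because $\log(4n^2)\le5j$.

By the central limit theorem, for small $h_0$ a centered sum of $\tau$ times exceeds $\sigma\sqrt\tau/2$ with probability at least $1/4$. A centered sum of $j\tau$ times therefore exceeds $j\sigma\sqrt\tau/2$ with probability at least $4^{-j}\ge1/(4n)$. The largest such sum $M$ among the $n$ other workers does so with probability at least $1-e^{-1/4}>1/5$.

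Worker $p$'s own centered sum $Z$ is independent of $M$. By Jensen's inequality,

$$\mathbb E\max\{Z,M\}\ge\mathbb EM_+\ge j\sigma\sqrt\tau/10.$$

Lemma 3 now applies with $y=(\mu\tau+\sigma\sqrt\tau/10)/(\tau+g)$, which does not depend on $p$. For small $h_0$ we have $\tau+g\le800\mu^2g^2/\sigma^2$, and so

$$\lambda-\mu\ge\frac{\sigma\sqrt\tau/10-\mu g}{\tau+g}\ge\frac{\sigma^2}{800\mu g}\ge\frac{\sigma^2h}{4800\mu}.$$

This proves the lower bound in (a) and the first lower bound in (b).

Now suppose the tail is at least exponential. Then the maximum of $n$ times has mean at least $c_3\log(4n^2)$, where $c_3>0$ depends only on the law. Take $h=h_*/2$. Off-diagonal distances are at least $1$, so $\rho(h)-1\ge e^h/2$.

As before, each $p$ has some number $n$ of other workers with $e^{-hd_h(p,q)}\ge e^h/(4n^2)$. Since $d_h\ge0$, this forces $\log(4n^2)\ge h$. Apply Lemma 3 to these workers with $w_p=1$ and $g_p=\lceil\log(4n^2)/h\rceil$. We have $g_p+1\le3\log(4n^2)/h$, so $\lambda\ge c_3h_*/6$. Combined with the previous bound, this gives $\lambda-\mu\ge c_1h_*$ for all $h_*$.

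**Part (c).** Fix $\epsilon\in(0,1)$, and choose $c_\epsilon>0$ with $\sum_nc_\epsilon n^{-1-\epsilon}<1/2$. Each $p$ has some number $n=n_p$ of other workers with $e^{-h_*d_{h_*}(p,q)}\ge c_\epsilon n^{-1-\epsilon}$. Since $a\to0$, we have $n_p\to\infty$ uniformly in $p$. We may therefore take $g_p=(1+\epsilon+o(1))(\log n)/h$.

Let $x=\Lambda'(\theta)$, $I=\theta x-h>0$, and $w_p=\lfloor(1-\epsilon)(\log n)/I\rfloor$. By Cramér's theorem, a run of $w_p$ tasks has weight at least $w_px$ with probability $n^{-1+\epsilon+o(1)}$. The best of $n$ runs thus has that weight with probability tending to $1$. Applying Lemma 3 and letting $\epsilon\to0$ gives

$$\liminf\lambda\ge\frac{x}{1+I/h}=\frac h\theta.$$

### A.2 Upper bounds

Filling the gaps between consecutive tasks on the same worker can only increase a chain's weight. So we may restrict attention to chains made of $m+1$ runs of consecutive clocks along a walk $p_0,\dots,p_m$. If the walk has length $D$, the chain has at most $C+m-D$ tasks.

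**Part (a).** A union bound over the exact switching times would lose a logarithm, so we group clocks into blocks. Put

$$\theta=11h_*/\mu,\qquad\tau=\lfloor1/(16\theta^2\sigma^2)\rfloor.$$

For small $h_0$ we have $\theta\mu\le1$, $\tau\ge1/(32\theta^2\sigma^2)$, and $\mathbb Ee^{\pm4\theta(X-\mu)}\le e^{16\theta^2\sigma^2}$.

**Lemma 4:** For a block of $\tau$ consecutive tasks of one worker, there is a function $Y\ge0$ of their times with $\mathbb Ee^{\theta Y}\le2$, such that any $r$ disjoint intervals in the block have total centered sum at most $Y+4r/\theta$.

**Proof:** Let $S_0,\dots,S_\tau$ be the centered partial sums, and let $R$ be the largest centered sum of an interval. Then $R\le\max_iS_i+\max_i(-S_i)$. Doob's $L^2$ inequality gives $\mathbb E\max_ie^{\pm4\theta S_i}\le4e$, so $\mathbb Ee^{2\theta R}\le4e$ by Cauchy–Schwarz. Hence

$$\mathbb E[e^{\theta R};\,R>4/\theta]\le4e^{-3}<1/2.$$

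Scan the block in cycles. A cycle ends as soon as one of its subintervals has centered sum above $4/\theta$. Let $R_i$ be the largest such sum in cycle $i$, and let $Y$ be the sum of the $R_i$ over completed cycles. By the strong Markov property,

$$\mathbb Ee^{\theta Y}\le\sum_{i\ge0}\big(\mathbb E[e^{\theta R};\,R>4/\theta]\big)^i\le2.$$

Now split each of the $r$ intervals at the ends of cycles. A piece containing the last task of completed cycle $i$ contributes at most $R_i$, and each cycle has at most one such piece. Each interval has at most one other piece, which contributes at most $4/\theta$. $\square$

**Back to part (a).** Take $C=n\tau$. Cutting the runs of a chain at block boundaries gives at most $m+n$ pieces. By Lemma 4, the chain has weight at most

$$\mu(C+m-D)+4(m+n)/\theta+\sum Y,$$

where the sum is over the *distinct* worker–block pairs visited. These variables are independent, and there are at most $m+n$ of them.

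Given the walk, the visited pairs are determined by the block indices of the $2m+2$ run endpoints. These indices are nondecreasing, so there are at most $2^{n+2m+1}$ choices. By (2) and Lemma 1,

$$
\begin{aligned}
\mathbb Ee^{\theta(T(C)-\mu C)}&\le\sum_m2^{n+2m+1}(2e^4)^{m+n}e^{\theta\mu m}\sum_{\text{walks}}e^{-11h_*D}\\
&\le K(4e^4)^n\sum_m\Big(\frac{8e^5}{2^{11}}\Big)^m.
\end{aligned}
$$

The last series converges. Jensen's inequality gives

$$\lambda-\mu\le\frac{\log(4e^4)}{\theta\tau}\le2000\,\frac{\sigma^2h_*}{\mu}.$$

**Part (b).** It remains to treat $h_*\ge h_0$. For $h=2h_*+2$, Lemma 1 gives $\beta(h)<1/2$. By Lemma 2 there are at most $KCe^{hC}$ chains, each with at most $C$ tasks. Fix $\theta>0$ with $\Lambda(\theta)<\infty$. Summing $\mathbb Ee^{\theta\cdot\text{weight}}$ over all chains gives $\lambda\le(h+\Lambda(\theta))/\theta\le c_2h_*$.

**Part (c).** Let $h'=(1+\epsilon)h_*$, which eventually exceeds $(1+\epsilon/2)h$. A chain with $N$ tasks has $\mathbb Ee^{\theta\cdot\text{weight}}=e^{hN}$. Hence

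$$\mathbb Ee^{\theta T(C)}\le e^{h'C}\sum_{\text{chains}}e^{hN-h'(\text{last clock}-\text{first clock})}.$$

Summing over its length, each run contributes the factor $\sum_{i\ge1}e^{hi-h'(i-1)}$, which is bounded along the sequence of schemes. Summing over its gap, each switch from $p$ to $q$ contributes $e^{-h'd(p,q)}/(1-e^{-h'})$. Since $\rho(h')-1\le a^\epsilon/2\to0$, inequality (2) shows that the sum is eventually at most $KC$. Thus $\lambda\le h'/\theta$, and we let $\epsilon\to0$. $\square$

## B Proof of Theorem 2

Fix $x$ with $\pi=\pi_x>0$, and put $h=H(\pi)$. Call a task *slow* if its time exceeds $x$.

**Upper bound.** Let $J_x(C)$ be the largest number of slow tasks in a chain. If $6h\le1$, then

$$\pi\beta(6h)\le\pi\rho(h)/(3h)=1/3.$$

Lemma 2 then gives $\Pr(J_x(C)>m)\le KCe^{6hC-m}$, and so $\limsup\mathbb EJ_x(C)/C\le6h$. If $6h>1$, the same conclusion follows from $J_x(C)\le C$.

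We have $T(C)\le\int_0^\infty J_x(C)\,dx$ and $\mathbb EJ_x(C)/C\le P\pi_x$. The latter is integrable, so the reverse Fatou lemma gives the upper bound.

**Lower bound.** We have $h\le1$ and $\rho(h)\ge h/\pi$. Fix $p$, and let $N(i)=\{q:hd_h(p,q)<i\}$. By Lemma 1,

$$\rho(h)\le\sum_{i\ge1}|N(i)|\,e^{1-i}.$$

Since $\sum_{i\ge1}e^{1-i/2}<5$, some $i\ge1$ has $|N(i)|\ge he^{i/2}/(5\pi)$. Take $N_p=N(i)$ and $g_p=w_p=\lceil i/h\rceil$.

Put $l=\log(e/\pi)$ and $j=1+\lfloor i/(2l)\rfloor\le i$. Each run of $w_p$ tasks contains at least $1/(2h)$ disjoint groups of $j$ tasks. Each group is entirely slow with probability $\pi^j\ge\pi e^{-i/2}$, independently. Over all of $N_p$, the expected number of entirely slow groups is at least $1/10$, so one exists with probability at least $1/11$.

The heaviest run therefore has mean weight at least $xj/11\ge xi/(22l)$. Since $g_p+w_p\le4i/h$, Lemma 3 gives $\lambda\ge xh/(88l)$.

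**The threshold.** If $\Delta<\gamma<\alpha-1$, then $H(\pi)=O(\pi^{1/(1+\gamma)})$ uniformly over the family, and the integral is uniformly bounded.

If $\alpha-1<\gamma<\Delta$, there are arbitrarily small $h$ for which some scheme has $\rho(h)\ge h^{-\gamma}$. Choose $x=\Theta(h^{-(1+\gamma)/\alpha})$ with $\pi_x\ge h^{1+\gamma}$. Then $H(\pi_x)\ge h$, so

$$\lambda=\Omega\big(h^{1-(1+\gamma)/\alpha}/\log(1/h)\big),$$

which is unbounded. $\square$

## C Proof of Theorem 3

For one worker, write $X(I)=\sum_{c\in I}X_c$. Define

$$V_{n,b}(y)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big[X(I)-y(|I|+b)\big],$$

where $\mathcal I$ ranges over families of disjoint intervals in $[1,n]$.

This equals the total overflow in $n$ clocks of the queue with capacity $yb$. Indeed, the overflow during any interval $I$ is at least the bracket. For equality, cut time after each clock with $Q_{c-1}+X_c\le y$. In each piece that has an overflow, take the interval from its start to its last overflow. By superadditivity and stationarity, $\ell_b(y)=\lim_n\mathbb EV_{n,b}(y)/n$ exists.

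**Upper bound.** A chain skips at least $s$ clocks at each switch, so its runs satisfy $\sum_I(|I|+s)\le C+s$. Grouping the runs by worker gives

$$T(C)\le y(C+s)+\sum_pV^{(p)}_{C,s}(y).$$

Hence $\lambda\le y+P\ell_s(y)$ for every $y\ge\mu$.

**Lower bound.** *Pad* each interval with $s$ clocks on both sides. In $V_{n,2s}$ we may require the padded intervals to be disjoint, because merging two intervals whose gap is less than $2s$ does not decrease the objective.

A *rule* chooses such a family, possibly at random, after seeing $X_1,\dots,X_n$. Define

$$\text{load}=\frac{\mathbb E\sum_I(|I|+2s)}{n+2s},\qquad\text{gain}=\frac{\mathbb E\sum_I[X(I)-\mu(|I|+2s)]}{n+2s}.$$

The achievable pairs form a convex set containing $(0,0)$. By Lagrange duality, the supremum of the gain subject to load at most $1/P$ is

$$\min_{y\ge\mu}\Big\{\frac{y-\mu}P+\frac{\mathbb EV_{n,2s}(y)}{n+2s}\Big\}.$$

The second term is $1$-Lipschitz in $y$ and lies in $[0,\mu]$. So it converges locally uniformly, the minimizers stay bounded, and the minimum tends to $\Psi(2s)/P$.

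Fix a rule with load at most $1/P$ and gain at least $\Psi(2s)/P-\epsilon$. By deleting intervals, we may assume that each chosen interval contributes nonnegatively to the gain.

Each of the workers $2,\dots,P$ tiles the clocks with period $n+2s$, at an independent uniform offset. It applies the rule to the middle $n$ clocks of each tile, and activates each chosen interval with probability $1/4$. A given clock is then covered by an active padded interval of a given worker with probability at most $1/(4P)$.

Discard an active padded interval if it meets an active padded interval of another worker that is at least as long. The latter must cover one of its two endpoints. So, given the data of its own worker, an active interval is discarded with probability at most $1/2$. Each chosen interval thus survives with conditional probability at least $1/8$, and the surviving padded intervals are disjoint.

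Form a chain from the surviving intervals, together with the tasks of worker 1 at all clocks outside the surviving padded intervals. Worker 1 is independent of the selection, so each of its tasks contributes $\mu$ in expectation. Therefore

$$\lambda-\mu\ge\frac{P-1}8\Big(\frac{\Psi(2s)}P-\epsilon\Big).$$

Let $\epsilon\to0$ and use $P\ge2$. $\square$

## D Proof of Theorem 4

Let $T_q(c)$ be the time at which task $(q,c)$ ends. Define the *backlog*

$$B_q(c)=\#\{c'\le c:\ T_q(c')>G(c)\},$$

which lies between $1$ and $k$. We use Kingman's inequality [20]: if a random walk starts at $0$ and has i.i.d. steps with mean $-\gamma<0$ and variance $v$, its expected supremum is at most $v/(2\gamma)$.

**Lemma 5:** Under (3), $\limsup_c\mathbb EB_q(c)\le3+33\sigma\sqrt k/\mu$.

**Proof:** Condition (3) forces $\sigma>0$. Put $w=\sigma/(\mu\sqrt k)$ and $\gamma=w\mu/4$. If $w>1$, the bound $B_q(c)\le k$ suffices, so assume $w\le1$.

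For $c-n\ge k$, the advance $A_n=G(c)-G(c-n)$ of the barrier has two lower bounds.

1. The worker that finishes one clock last must still perform the next, and that task's time is independent of all earlier clocks. Hence $A_n\ge Y_1+\dots+Y_n$, where the $Y_i$ are i.i.d. copies of $X$, indexed backward in time.
2. For every $j\ge0$, we have $G(j+2k)-G(j)\ge\max_p\sum_{c'=j+1}^{j+k}X_{p,c'}$. By (3), on an enlarged probability space, $A_n\ge Z_1+\dots+Z_{\lfloor n/2k\rfloor}$, where the $Z_i$ are i.i.d. and uniform on $\{0,8\mu k\}$.

The second bound also holds from clock $0$. By the law of large numbers, the event $\sum_{c'\le c}X_{q,c'}>G(c)$ has probability tending to $0$. Since $B_q(c)\le k$, we may ignore this event.

Let $i=B_q(c)-1$, so that $T_q(c-i)>G(c)$. Unrolling the execution of worker $q$ gives an $n\ge i$ with

$$\sum_{c'=c-n}^{c-i}X_{q,c'}>A_n.$$

Outside the ignored event, $c-n\ge k$. Let $U_j$ be the centered sum of worker $q$'s last $j$ times up to clock $c$. The inequality reads $\mu(n-i+1)+U_{n+1}-U_i>A_n$.

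Bound $A_n$ below by $1-w$ times the first bound plus $w$ times the second, and put $t=\lfloor n/2k\rfloor$. Rearranging, and using $n\le2k(t+1)$, gives

$$
\begin{aligned}
\frac{\mu i}2\le{}&\mu+\gamma+\Big[-U_i-\frac{\mu i}2\Big]+\big[U_{n+1}-\gamma(n+1)\big]\\
&+\Big[(1-w)\sum_{j\le n}(\mu-Y_j)-\gamma n\Big]+3w\mu k+w\Big[\sum_{j\le t}(3\mu k-Z_j)\Big].
\end{aligned}
$$

Replace each bracket by its supremum. Kingman's inequality bounds the four expectations by $\sigma^2/\mu\le\sigma\sqrt k$, $2\sigma\sqrt k$, $2\sigma\sqrt k$ and $8\mu k$, respectively. Also $w\mu k=\sigma\sqrt k$ and $\gamma\le\sigma\sqrt k/4$. Thus

$$\mu\,\mathbb Ei/2\le\mu+16.25\,\sigma\sqrt k+o(1).\qquad\square$$

**Back to Theorem 4.** Let $e_{p,c}$ count the updates on which $\tilde x_{p,c}$ and $x_c$ differ. By the Snapshot Condition, these are of two kinds:

- A missing update $(q,c')$ has $c'<c$ and $T_q(c')>G(c)$. It is counted by $B_q(c)$.
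- An extra update $(q,c')$ has $c'\ge c$ and $G(c')\le T_q(c')<T_p(c)$. Then $(p,c)$ is counted by $B_p(c')$.

Hence $\sum_{p,c}e_{p,c}\le2P\sum_{q,c}B_q(c)$. By Lemma 5, the expectation of this sum is at most $uP^2C$ for large $C$.

Condition on the clock times. We have $\|\tilde x_{p,c}-x_c\|\le\eta Le_{p,c}/P$. Convexity, unbiasedness and the Lipschitz bounds then give

$$\mathbb E[f_p(x_c)-f_p(x^*)]\le\mathbb E\langle g_{p,c},x_c-x^*\rangle+2\eta L^2e_{p,c}/P.$$

Let $\bar g_c=\frac1P\sum_pg_{p,c}$, so that $x_{c+1}=x_c-\eta\bar g_c$. Telescoping $\|x_c-x^*\|^2$ gives

$$\sum_c\langle\bar g_c,x_c-x^*\rangle\le\frac{F^2}{2\eta}+\frac{\eta L^2C}2.$$

Averaging over $p$, $c$ and the clock times,

$$\mathbb Ef(\bar x)-f(x^*)\le\frac{F^2}{2\eta C}+\frac{\eta L^2}2(1+4u),$$

which is the stated bound.

Finally, suppose $\pi_x=\Theta(x^{-\alpha})$. Take $k=\lfloor c_4P^{1/(\alpha-1)}\rfloor$, with $c_4$ small enough that $Pk\,\pi_{8\mu k}\ge1$. A single long task then ensures (3).

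For uniform SSP, the equation $h=\pi\rho(h)$ implies that $z=k(h-\pi)\ge0$ satisfies $e^z-1\le ze^z\le Pk\pi$. So $H(\pi)\le\pi+k^{-1}\log(1+Pk\pi)$, and Theorem 2 gives

$$\lambda=O\big(1+(Pk)^{1/\alpha}/k\big)=O(1).$$

Since $u=O(\sqrt k)=O(P^{1/(2\alpha-2)})$, the time bound follows. $\square$
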